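# Chain Networks: A Square-Root Law for Simulating Multilayer Perceptrons

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a chain network every unit sees only the network input and the output of the preceding unit. We ask how large a chain must be to replace a multilayer perceptron, where size counts both the units and the logarithm of the largest weight. Suppose that on some interval the activation of the chain is real analytic and not a Möbius function. Then every logistic perceptron with $n$ units, whose weights and input dimension are polynomial in $n$, is approximated within $2^{-n}$, uniformly on a cube, by a chain of size $2^{O(\sqrt n\log^{5/2}n)}$. In the worst case logistic chains need size $2^{\Omega(\sqrt n)}$, and continued fraction chains need $2^{\Omega(n)}$ units.

**Keywords**
Neural networks, cascade architectures, continued fractions, rational approximation

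## 1 Introduction

A multilayer perceptron passes a whole vector from one layer to the next. The simplest cascade architecture (cf. Fahlman and Lebiere, 1990) passes a single number along a row of units. Neruda and Štědrý, 1997 called it a *chain network*. They gave the units a Möbius activation, so that the network computes a continued fraction, and studied the approximation of meromorphic functions. They closed with the question of how the complexity of one unit trades against the number of units.

Several kinds of chains are now known to be universal (Rojas, 2017; Hanin and Sellke, 2017), so the issue is their size. Vardi, Yehudai and Shamir, 2022 simulate ReLU networks efficiently by narrow ones outside a set of small measure, but they use several working neurons per layer. For a single lateral value, the closest result is that of Bringmann, Ikenmeyer and Zuiddam, 2018, who turn arithmetic formulas into limits of continuants of polynomial length. Unfolding a perceptron into a formula, however, costs an exponential in its depth, and the depth can be comparable to the number $n$ of units.

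In this article we show that a cost exponential in $n$ is unavoidable for continued fractions, and that every other analytic unit does much better. For logistic perceptrons with polynomially bounded weights and input dimension, the exponent drops to $\sqrt n$, up to logarithmic factors. For logistic chains the square root is optimal, provided that the logarithm of the largest weight is counted in the size.

The balance between large tables and shallow recursion comes from the square-root space simulations of Williams, 2025 and Shalunov, 2025, which rest on Cook and Mertz, 2024. Our main task is to realize such tables in one real variable using only the given activation. For the logistic function there is an obstruction, because all its compositions have negative Schwarzian derivative. We overcome it by an exact cancellation between two maps built from $(1-u)^{3/2}$.

## 2 Perceptron and Chain Architectures

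Inputs $x$ lie in $[-1,1]^d$, logarithms are binary, and thresholds count as weights. We write $\lambda(t)=1/(1+e^{-t})$. The argument of the activation of a unit is its *potential*. Implied constants, and constants denoted by $C$, depend at most on the activation $\sigma$.

**Definition 1** *A* perceptron *is a layered network in which every unit applies $\lambda$ to an affine function of the preceding layer, or of $x$ in the first layer. Its output is an affine function of the last layer. In a* cascade network *the units and the output may use $x$ and all earlier units.*

**Definition 2** *A $\sigma$-*chain *with $m$ units computes*

$$y_0=0,\qquad y_k=\sigma\big(a_ky_{k-1}+\ell_k(x)\big),\quad k=1,\dots,m, \tag{2.1}$$

*and outputs $\ell(x)+\sum_k c_ky_k$, where $\ell$ and $\ell_k$ are affine. It is* read at the last unit *if $c_k=0$ for $k<m$.*

The *size* of a network is the least $m\ge2$ such that it has at most $m$ units and all its weights have modulus at most $2^m$. A *Möbius function* is a quotient of two affine functions. A *continued fraction chain* is a one-input chain which either has a Möbius activation or consists of the units $y_k=(a_kx+b_k)/(c_kx+d_k+y_{k-1})$ of Neruda and Štědrý, with complex parameters allowed.

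**Definition 3** *An activation is* admissible *if on some open interval it is real analytic and not a Möbius function.*

The logistic function, tanh, softplus and $t^2$ are admissible.

## 3 Polynomial and Rational Approximation

We collect the classical results used below (see Rivlin, 1990 and Trefethen, 2013). Let $\tau_1,\dots,\tau_\nu$ be the zeros of the Chebyshev polynomial of degree $\nu$, and let $L_1,\dots,L_\nu$ be their Lagrange polynomials. Nodes on other intervals are obtained by an affine change.

**Theorem 4**

1. *A $\Lambda$-Lipschitz function on $[-B,B]$ is within $O(\Lambda B/\nu)$ of a polynomial of degree $\nu$.*
2. *A polynomial of degree at most $\nu$ that is bounded by $1$ on $[-1,1]$ has coefficients of modulus at most $3^\nu$. It is $O(1)$ within distance $2\nu^{-2}$ of this interval.*
3. *We have $\sum_j|L_j|\le\nu$ on $[-1,1]$. If $F$ is holomorphic and bounded by $B$ within distance $r\le1$ of $[-1,1]$, its interpolant at the $\tau_j$ has error $O(Br^{-1}e^{-\nu r/2})$ on $[-1,1]$.*
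4. *For polynomials $F$ of degree less than $2\nu$,*
$$\frac1\pi\int_{-1}^1\frac{F(t)\,dt}{\sqrt{1-t^2}}=\frac1\nu\sum_jF(\tau_j).$$

**Theorem 5 (Newman, 1964)** *For $\nu\ge5$, the function $|t|$ is within $3e^{-\sqrt\nu}$ of a rational function of degree at most $\nu$ on $[-1,1]$.*

**Definition 6** *A Lipschitz function $\sigma:\mathbb R\to\mathbb R$ is* tame *if for every large $U$ it is within $U^{-4}$ of a real rational function of degree $(\log U)^{O(1)}$ on $[-U,U]$.*

The logistic function is tame, and hence so is tanh. Indeed, let $T=5\log U$ and approximate $\lambda$ on $[-T-1,T+1]$ by a polynomial, using Theorem 4(3). Then substitute into it Newman's approximant of the clipping function $(|t+T|-|t-T|)/2$.

## 4 Main results

**Theorem 7** *Let $\sigma$ be admissible. Let $f$ be computed by a perceptron with $n\ge2$ units, $d$ inputs and weights of modulus at most $W$, where $W\ge1$. For $0<\varepsilon<1/2$ put $N=n+d+W+\log(1/\varepsilon)$. Then a $\sigma$-chain of size*

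$$N^{O(\sqrt n\,\log^{3/2}n)},$$

*read at the last unit, approximates $f$ within $\varepsilon$ on all of $[-1,1]^d$. For a cascade network in place of the perceptron, size $N^{O(n^{2/3}\log^{4/3}n)}$ suffices.*

**Theorem 8** *For every even $n$ there is a one-input perceptron with $n$ units, two per layer, and with weights bounded by an absolute constant, such that approximating it within $1/2$ on $[-1,1]$ requires*

1. *size $2^{\Omega(\sqrt n)}$ for $\sigma$-chains, whenever $\sigma$ is monotone and tame;*
2. *$2^{\Omega(n)}$ units for continued fraction chains.*

Both theorems apply to $\sigma=\lambda$. For weights and input dimension polynomial in $n$, and fixed accuracy, the worst-case size of a logistic chain is therefore $2^{n^{1/2+o(1)}}$.

The upper bound passes through an intermediate model.

**Definition 9** *An* expression *of height $h$ and order $D\ge2$ on a set $X\subset[-1,1]^d$ is a tree of height at most $h$. Its leaves are affine functions whose coefficients have moduli summing to at most $2^D$. An inner node adds two values, multiplies two values, or applies to one value a real polynomial of degree at most $D$ with coefficients bounded by $2^D$. All node values are bounded by $2^D$ on $X$.*

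**Theorem 10** *Let $\sigma$ be admissible and $0<\varepsilon<1/2$. An expression of height $h$ and order $D$ is approximated within $\varepsilon$ on $X$ by a $\sigma$-chain of size $(2^hD\log(1/\varepsilon))^{O(1)}$, read at the last unit.*

The point is that the exponent of $D$ does not grow with $h$. We need some preparation for the proof.

A *word* is a composition of steps $u\mapsto\sigma(u)$ and $u\mapsto au+\ell(x)$. A step of the first kind has length $1$. A step of the second kind has length $\log(2+|a|+\|\ell\|)$, where $\|\ell\|$ is the sum of the moduli of the coefficients. Merging adjacent affine steps does not increase the total length. Thus a word of length $m\ge2$, started at $u=0$, is a chain of size at most $m$, read at the last unit.

Since $\sigma$ is admissible, there is a point of analyticity at which $\sigma'$, $\sigma''$ and the Schwarzian $\sigma'''/\sigma'-\frac32(\sigma''/\sigma')^2$ are all nonzero. Affine changes of argument and value near this point turn $\sigma$ into

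$$g(u)=u+u^2+\gamma u^3+\cdots,\qquad\gamma\ne1.$$

The map $g_t(u)=g(tu)/t$ is a word of length $O(\log(1/|t|))$ for small real $t\neq0$. For small $|tu|$,

$$g_t(g_{-t}(u))=u+2(\gamma-1)t^2u^3+O(|t|^3|u|^4). \tag{4.1}$$

The sign of the cubic term cannot be chosen. We therefore work near a map that already bends strictly in the permitted direction. Let $K(u)=(1-u)^{3/2}$ on $\mathbb C\setminus[1,\infty)$, and let

$$\Omega_q=\{0\}\cup\{u\neq0:\operatorname{dist}(1/u,[0,1])\ge q^{-2}\}.$$

This set contains the disc $|u|\le1/2$, lies in the disc $|u|\le q^2$, and has distance at least $q^{-2}/2$ from $[1,\infty)$. The idea of generating maps from infinitesimal simple poles, used in the next lemma, goes back to Loewner, 1950.

**Lemma 11** *Fix a sufficiently large constant $A$. For a large integer $q$ put $\tau=\operatorname{sign}(\gamma-1)\,q^{-A}$. Let $G$ be holomorphic near $\Omega_q$ and real on the real axis, with*

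$$|G(u)-u-\tau K(u)|\le|\tau|^{4/3}\quad\text{on }\Omega_q.$$

*Then a word of length $q^{O(1)}$, independent of $x$, is within $2^{-q}$ of $G$ on $[-1/4,1/4]$.*

*Proof.* Let $\xi_1,\dots,\xi_q$ be the Chebyshev nodes on $[0,1]$, with Lagrange polynomials $L_i$. For $\theta=(\alpha_0,\alpha_1,\alpha_2,\theta_1,\dots,\theta_q)$ put

$$X_\theta(u)=\alpha_0+\alpha_1u+\alpha_2u^2+\sum_{i=1}^q\frac{\theta_iu^3}{1-\xi_iu}.$$

For $E$ holomorphic near $\Omega_q$ there is a unique $\theta=\Theta(E)$ with $E-X_\theta=O(u^{q+3})$ at zero. The $\alpha_j$ are Taylor coefficients of $E$, and

$$\theta_j=\frac1{2\pi \mathrm i}\oint E(1/z)\,z^2L_j(z)\,dz,$$

where the contour is $\operatorname{dist}(z,[0,1])=q^{-2}$. Theorem 4(2,3) gives

$$\|\Theta(E)\|_\infty\le Cq\sup_{\Omega_q}|E|. \tag{4.2}$$

By the beta integral, the coefficient of $u^{j+3}$ in $K$ is $\frac1\pi\int_0^1\xi^{j+1/2}(1-\xi)^{3/2}d\xi$. Hence, by Theorem 4(4), the vector $\theta^*=\Theta(K)$ has entries $1,-\frac32,\frac38$ and

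$$\theta_i^*=\xi_i(1-\xi_i)^2/q\ge q^{-5}/C.$$

Let $Q$ be the real cube of radius $q^{-6}$ about $\theta^*$. On $Q$ we have $q^{-6}\le\theta_i\le1$.

For $\theta\in Q$ we now construct a word. In the coordinate $z=1/u$, the map $g_t$ acts as $z\mapsto z-t+O(t^2|u|)$. Let $k=\lceil\tau^{-2}\rceil$. Apply $g_{\xi_i/k}$ $k$ times, then (4.1) with $2(\gamma-1)t^2=\tau\theta_i$, and then $g_{-\xi_i/k}$ $k$ times.

If initially $\operatorname{dist}(z,[0,1])\ge q^{-2}/2$, the coordinate travels to about $z-\xi_i$ and back, and $|u|=O(q^2)$ throughout. The net effect is $z\mapsto z-\tau\theta_i/(z-\xi_i)+O(q^C|\tau|^{3/2})$, which gives

$$u\mapsto u+\frac{\tau\theta_iu^3}{1-\xi_iu}+O(q^C|\tau|^{3/2}).$$

The exponents $C$ here do not depend on $A$.

Compose these $q$ words with $g_{\tau\alpha_2}$ and with $u\mapsto u+\tau(\alpha_0+\alpha_1u)$. Between consecutive words, a point of $\Omega_q$ has moved by only $O(q^C|\tau|)$, so the estimates remain valid. For large $A$ we obtain a word of length $q^{O(1)}$,

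$$\Psi_\theta(u)=u+\tau X_\theta(u)+E_\theta(u),\qquad |E_\theta|\le|\tau|^{4/3}\text{ on }\Omega_q,$$

which is holomorphic in $u$ and continuous in $\theta$.

By (4.2), the continuous map

$$\theta\mapsto\theta^*+\tau^{-1}\Theta\big(G-u-\tau K-E_\theta\big)$$

takes values within $Cq|\tau|^{1/3}\le q^{-6}$ of $\theta^*$. Brouwer's theorem gives a fixed point in $Q$, and at that point $\Psi_\theta-G=O(u^{q+3})$. This difference is at most $1$ on $|u|\le1/2$. By the Schwarz lemma it is at most $2^{-q}$ on $|u|\le1/4$. □

*Proof of Theorem 10.* As in Ben-Or and Cleve, 1992, we add functions to a register whose content is unknown. Let $T_f(p)$ be the least integer such that, for every real $|c|\le2^p$, some word $\Gamma$ of at most this length satisfies

$$|\Gamma(x,u)-u-cf(x)|\le2^{-p}\qquad(x\in X,\ |u|\le2^p). \tag{4.3}$$

We call this *adding $cf$ with precision $p$*. We may assume that $D$ exceeds a suitable constant, and we consider integers $p\ge D^2$. For a leaf, $T_f(p)=O(p)$.

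*Sums and products.* Let $f,f_1,f_2$ be bounded by $2^p$. Concatenation gives $T_{f_1\pm f_2}(p)\le T_{f_1}(3p)+T_{f_2}(3p)$.

For squares we adapt the device of Bringmann et al, 2018. With $F=\sqrt{|c|}f$ and $\delta=2^{-7p}$, and choosing the sign of $c$,

$$\frac{g_{\pm\delta}(\delta u+F)-F}{\delta}=u+cf^2+O(2^{-2p}).$$

Adding and subtracting $F$ with precision $10p$ gives $T_{f^2}(p)\le2T_f(10p)+O(p)$. Products follow from $4f_1f_2=(f_1+f_2)^2-(f_1-f_2)^2$. In particular, if $f$ is a node value, a cubic polynomial in $f$ with bounded coefficients can be added with precision $p$ by a word of length at most $CT_f(Cp)+Cp$.

*Polynomials of high degree.* Suppose that a node applies $\varphi$ to $f$. Put

$$v=\frac{f}{10\cdot2^D},\qquad \psi(v)=c\,\varphi(10\cdot2^Dv).$$

Then $|v|\le1/10$, and the coefficients of $\psi$ are bounded by $2^{4p}$. Take $q=40p$, $\delta=2^{-20p}$, and $\tau$ as in Lemma 11. Define

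$$F_+(u)=u+\tau K(u),\qquad F_-(u)=u-\frac{\tau}{1-3\tau}K(u),\qquad u_\pm=1-(1\pm v)^2.$$

We have $|u_\pm|\le0.21$, $K(u_\pm)=(1\pm v)^3$ and $K'(u_\pm)=-\frac32(1\pm v)$. Thus $F_+(u_+)$ and $F_-(u_-)$ are cubic polynomials in $v$, and for every $v$

$$F_+'(u_+)=(1-3\tau)\,F_-'(u_-). \tag{4.4}$$

Consider the maps

$$G_1(u)=F_+(u)+\delta F_+'(u)\,\psi\big(\sqrt{1-u}-1\big),\qquad G_2=F_-^{-1}.$$

Both satisfy the hypothesis of Lemma 11. For $G_1$, the second term is at most $2^{7p}\delta$ on $\Omega_q$, because $(3q)^D\le2^p$. For $G_2$ and $u\in\Omega_q$, solve $w=u+\tau K(w)/(1-3\tau)$ by contraction in the disc $|w-u|\le q^{-2}/4$. This gives a holomorphic inverse with $G_2(u)=u+\tau K(u)+O(q^C\tau^2)$.

Now perform five operations on the register $u$:

1. multiply by $\delta$ and add $u_+$;
2. apply $G_1$;
3. add $F_-(u_-)-F_+(u_+)$;
4. apply $G_2$;
5. subtract $u_-$ and divide by $(1-3\tau)\delta$.

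By Taylor's formula, after the second operation the register holds

$$F_+(u_+)+\delta F_+'(u_+)\big(u+\psi(v)\big)+O(2^{10p}\delta^2).$$

By (4.4), after the fourth it holds

$$u_-+(1-3\tau)\delta\big(u+\psi(v)\big)+O(2^{10p}\delta^2).$$

The final value is therefore $u+c\varphi(f)+O(2^{-10p})$.

Replace $G_1$ and $G_2$ by the words of Lemma 11, and perform the three additions with precision $q$. The arguments of $G_1$ and $G_2$ stay in $[-1/4,1/4]$, where both maps are $2$-Lipschitz. The additional error is thus $O(2^{-q}/\delta)$. Each addition involves only a polynomial of degree at most three in $f$, so

$$T_{\varphi\circ f}(p)\le CT_f(Cp)+p^C.$$

Induction on the height now gives $T_f(p)\le(2^hp)^{O(1)}$ at the root. Take $c=1$, $u=0$ and $p=\lceil D^2+\log(1/\varepsilon)\rceil$. □

To use Theorem 10 we need tables for functions of several variables. The next lemma is an approximate Kolmogorov superposition, in the spirit of Kůrková, 1992. Vectors carry the maximum norm, and matrices the induced norm.

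**Lemma 12** *Let $F:[-1,1]^w\to[-1,1]$ be $\Lambda$-Lipschitz, where $\Lambda\ge2$. Then $F$ is within $1/\Lambda$ of an expression of height $O(\log 2w)$ and order $\Lambda^{O(w)}$.*

*Proof.* Put $M=\lceil2\Lambda^2\rceil$ and $\beta=1/(4M(w+1))$. Consider the grids $Z_i=(\mathbb Z+i/(w+1))/M$ for $i=0,\dots,w$. Number from zero the intervals of $Z_i$ that meet $[-1,1]$.

Let $r_i(t)$ be the number of the interval containing $t$ when $\operatorname{dist}(t,Z_i)\ge\beta$. Let $\chi_i(t)$ be $0$ when this distance is at most $\beta$, and $1$ when it is at least $2\beta$. Extend both functions piecewise linearly, and put

$$z_i=\sum_{j=1}^w(3M)^{j-1}r_i(v_j),\qquad Y_i=\prod_{j=1}^w\chi_i(v_j).$$

If $Y_i>0$, then $z_i$ is an integer that identifies the cell of the $i$-th grid containing $v$. Choose a $2$-Lipschitz function $\varphi_i:\mathbb R\to[-1,1]$ that sends each such integer to a value of $F$ on its cell.

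A coordinate is closer than $2\beta$ to at most one grid, so some $Y_i$ equals $1$. Hence

$$\frac{\sum_iY_i\,\varphi_i(z_i)}{\max(1,\sum_iY_i)}$$

is within $\Lambda/M\le1/(2\Lambda)$ of $F(v)$.

The functions $r_i$, $\chi_i$, $\varphi_i$ and $1/\max(1,t)$ have Lipschitz constants, arguments and values bounded by $\Lambda^{O(w)}$. Small errors in them are amplified by at most $\Lambda^{O(w)}$. By Theorem 4(1,2) we can replace them by polynomials that give order $\Lambda^{O(w)}$ and change the result by at most $1/(2\Lambda)$. Balanced sums and products give the stated height. □

*Proof of Theorem 7.* We cut the network into blocks. A table gives a rough value of all the potentials in a block, and Newton's method refines it. (For Newton's method as a parallel evaluator of recurrences, see Gonzalez et al, 2025.)

Put $U=(n+d+1)W\le N^2$. Apply Theorem 4(3) to $\lambda''$ and integrate twice. This gives a polynomial $P$ of degree $N^{O(1)}$ within $\varepsilon N^{-Cn}$ of $\lambda$ in the norm of $C^2[-3U,3U]$. On this interval $|P|\le2$ and $|P'|,|P''|\le1$. Replace $\lambda$ by $P$. The potentials stay in $[-2U,2U]$, and for large $C$ the output changes by at most $\varepsilon/4$.

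*One block.* Consider a block of consecutive units whose vector of potentials satisfies

$$u=AP(u)+Bv+b,\qquad A^l=0,\qquad\|A\|,\|B\|\le4U. \tag{4.5}$$

The *ports* $v\in[-\frac12,\frac12]^w$ are affine in $x$ and in the outputs of earlier blocks. We use two instances:

- For $l$ consecutive layers of a perceptron, after the first layer, the ports are the outputs of the preceding layer divided by $4$.
- For $l$ consecutive units of a cascade network, the ports are the external parts of their potentials divided by $4U$, so $w=l$.

In both instances, an error of at most $\eta$ in the earlier potentials gives approximate ports $\tilde v$ with error at most $\eta$.

Put $\Lambda=(4U)^{l+1}$ and assume $\eta\le\Lambda^{-3}$. For a diagonal matrix $\Delta$ with $\|\Delta\|\le1$, the matrix $A\Delta$ is nilpotent of index at most $l$, and $\|(I-A\Delta)^{-1}\|\le(4U)^l$. Subtracting (4.5) for two inputs shows that $u$ is a $\Lambda$-Lipschitz function of the ports that actually occur.

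Extend each coordinate of $u/(2U)$ to $[-1,1]^w$ with the same Lipschitz constant and bound. Apply Lemma 12 with parameter $\Lambda^3$. Evaluated at $\tilde v$, the resulting expressions give a vector $\tilde u$ with $\|\tilde u-u\|\le1/(4\Lambda)$. Their order is $N^{O(wl)}$.

Let $J=I-A\operatorname{diag}P'(\tilde u)$, and take the Newton step

$$\tilde u\mapsto\tilde u-J^{-1}\big(\tilde u-AP(\tilde u)-B\tilde v-b\big).$$

The new error vector is

$$J^{-1}\Big[A\big(P(\tilde u)-P(u)-P'(\tilde u)(\tilde u-u)\big)+B(\tilde v-v)\Big].$$

So an error $e\le1/(4\Lambda)$ becomes at most $\Lambda(e^2+\eta)$. After $O(\log\log(1/\eta))$ steps it is at most $2\Lambda\eta$. Since

$$J^{-1}=\prod_{i=0}^{\lceil\log l\rceil}\big(I+(I-J)^{2^i}\big),$$

each step adds $O(\log^2n)$ to the height. Its intermediate values are at most $N^{O(n)}\le 2^{N^{O(1)}}$. Copying subexpressions that are used repeatedly does not affect the height.

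A block consisting of a single layer is evaluated directly, with no table, and multiplies the error by at most $U$. Over all blocks, the error factors multiply to $N^{O(n)}$. We start with $\eta=\varepsilon N^{-Cn}$ for a large $C$. Then the assumption on $\eta$ holds throughout, and the final error is at most $\varepsilon/4$. Each block adds $O(\log N\log^2n)$ to the height.

*Choice of blocks.* Group the layers of a perceptron greedily into $O(n/r+1)$ consecutive groups, each of which is a single layer or has at most $r$ units.

In a group of $k\ge2$ layers, some layer $j\le k/2$ has width at most $3r/k$. The layers $j+1,\dots,k$ then form a block with $wl\le3r$. Repeat this with the layers $1,\dots,j$. The group splits into $O(\log n)$ blocks, so

$$h=O\big((n/r+1)\log^3n\,\log N\big),\qquad\log D=O(r\log N).$$

Take $r=\lceil\sqrt n\log^{3/2}n\rceil$ and apply Theorem 10 with accuracy $\varepsilon/2$.

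For a cascade network use blocks of $r$ units. Then $h=O((n/r+1)\log^2n\,\log N)$ and $\log D=O(r^2\log N)$. Take $r=\lceil(n\log^2n)^{1/3}\rceil$. □

The lower bound rests on a comparison of monotone chains with rational functions.

**Theorem 13** *Let $\sigma$ be monotone and tame. A one-input $\sigma$-chain of size $m$ is within $1/4$ of a rational function of degree $m^{O(\log m)}$ on $[-1,1]$.*

*Proof.* Call a quantity *moderate* if its modulus is at most $\exp(m^{O(1)})$. We may assume that $\sigma$ is nondecreasing, with Lipschitz constant $\Lambda$.

*A rational activation.* For large $U$ let $r$ be the rational function of Definition 6. Put $v(t)=t/(1+t^2/(4U^2))$, so that $|v|\le U$, and put $h=U^{-3}$. Let $r_h$ be the convolution of $r\circ v$ with the Poisson kernel $h/(\pi(t^2+h^2))$, and set

$$R(t)=r_h(t)+(\Lambda+2)(t+t^3/3)/U.$$

In partial fractions, the convolution moves each pole away from the real axis by $h$. So $R$ is rational of degree $(\log U)^{O(1)}$. The Poisson integral gives $r_h=O(U)$ for $|\operatorname{Im}t|\le h/2$. Hence $r_h'$ and $r_h''$ are $O(U^7)$ for $|\operatorname{Im}t|\le h/4$.

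The function $\sigma\circ v$ is $\Lambda$-Lipschitz, and it is nondecreasing on $[-2U,2U]$. Treating $|t|\le U$ and $|t|>U$ separately, we see that its convolution has derivative at least $-\Lambda(1+t^2)/U$. Replacing $\sigma$ by $r$ changes this derivative by at most $U^{-4}/h=1/U$. Therefore $R'(t)\ge(1+t^2)/U$ on $\mathbb R$. By the bound on $r_h''$, the function $R'$ has no zero or pole within $U^{-8}/C$ of $\mathbb R$.

The convolution changes $\sigma\circ v$ by $O(\sqrt{Uh})=O(1/U)$. Consequently $|R(t)-\sigma(t)|=O((1+|t|^3)/U)$.

The potentials of the chain are moderate, and so is the amplification of errors along it. For a suitable moderate $U$ we may thus replace $\sigma$ by $R$, and each lateral weight $a_k$ with $|a_k|<1/U$ by $1/U$, changing the output by at most $1/8$. By changing the signs of units we make all lateral weights positive. Unit $j$ then has activation $R_j(t)=R(t)$ or $R_j(t)=-R(-t)$.

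*A parameter for a segment.* Let $Z_j$ list the zeros and poles of $R_j'$ in the upper half-plane, with multiplicity, together with the point $\mathrm i$. Put

$$\psi_j(u)=\sum_{z\in Z_j}\int_0^u\frac{dt}{|t-z|}.$$

Then $\operatorname{arsinh}|u|\le|\psi_j(u)|\le m^{O(1)}\log(2+|u|)$.

Fix $x$ and a segment $J$ of consecutive units, and let the first potential of $J$ vary freely. All the potentials $u_j$ of $J$ increase with it, and

$$s=\sum_{j\in J}\psi_j(u_j)$$

runs through $\mathbb R$. Write $I_J(s)$ for the first potential and $O_J(s)$ for the last output. We claim that both functions extend holomorphically to $|\operatorname{Im}s|<1/100$, and that there

$$\operatorname{Re}F'(s)\ge\tfrac12F'(\operatorname{Re}s),\qquad|F'(s)|\le2F'(\operatorname{Re}s),\qquad F\in\{I_J,O_J\}. \tag{4.6}$$

The argument is a distortion estimate of the kind used in one-dimensional dynamics (de Melo and van Strien, 1993). At a real point $(u_j^0)$, let $D_j>0$ be the derivative of $u_j$ with respect to the first potential. Put

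$$T=\sum_jD_j\psi_j'(u_j^0),\qquad\omega_j=D_j\psi_j'(u_j^0)/T,\qquad c=1/50.$$

Move the first potential by a complex $\theta$ with $|\theta|\le c/T$. We show by induction that $u_j(\theta)$ is holomorphic and

$$\big|\ln(u_j'(\theta)/D_j)\big|\le8c\sum_{i<j}\omega_i.$$

Indeed, this bound implies $\sum_{z\in Z_j}|u_j(\theta)-u_j^0|/|u_j^0-z|\le2c\omega_j$. Factoring $R_j'$ into linear factors, we see that $\ln R_j'(u_j)$ changes by at most $8c\omega_j$. This gives the bound for the next potential, and finally for the last output.

Each term $((u-z)(u-\bar z))^{-1/2}$ of $\psi_j'$ changes in logarithm by at most $4c$. Hence $|s'(\theta)/T-1|\le e^{12c}-1<0.28$. So $s(\theta)$ is injective, and by Rouché's theorem its image contains the disc of radius $1/100$ about $s(0)$. Dividing the derivative estimates gives (4.6). The extensions to overlapping discs agree on $\mathbb R$, which proves the claim.

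Choose $H=m^{O(1)}$, $H\ge1$, so that $\sum_j|\psi_j(u_j^*)|\le H$ for the actual potentials $u_j^*$ and all $x$. All terms of $s$ increase together, so $|\psi_j(u_j(s))|\le|s|+2H$. Therefore all potentials are moderate for $|s|\le2(m+1)H+1$. By the chain rule, so are $I_J$, $O_J$, their derivatives and the reciprocals of their derivatives.

*Joining segments.* Put $S_J=2(m+1-|J|)H$. A *table* for $J$ consists of approximate values of $I_J$ and $O_J$ at $\nu$ Chebyshev nodes of $[-S_J,S_J]$. For a single unit, the exact table does not depend on $x$.

Below, $\kappa$ denotes factors of the form $\nu^{O(1)}$ times a moderate number independent of $\nu$. By Theorem 4(3), all the functions that we interpolate have interpolation error at most some $\delta_0=\kappa\exp(-\nu/m^{O(1)})$.

Let $J$ consist of a segment $A$ followed by a segment $B$, linked by $u=ay+\ell(x)$. Suppose that their tables have error at most $\delta$, where $\delta\ge\delta_0$ and $\kappa\delta$ is small. Fix a node $s$ for $J$, put $S=S_J/2+2H$, and define

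$$E(t)=aO_A(s/2+St)+\ell(x)-I_B(s/2-St).$$

This increasing function has a unique zero $\rho$, and

$$I_J(s)=I_A(s/2+S\rho),\qquad O_J(s)=O_B(s/2-S\rho). \tag{4.7}$$

The parameters of $A$ and $B$ both increase with $s$. Comparison with the actual potentials gives $|S\rho|\le|s|/2+H$, so $|\rho|\le1-1/(m+2)$. For $|t|\le1$ the arguments in $E$ lie in the ranges of the two tables. Interpolation therefore gives numbers $e_j$ within $\kappa\delta$ of $E(\tau_j)$.

We find the zero by rational interpolation (cf. Larkin, 1980):

$$\hat\rho=\frac{\sum_j\tau_jw_j}{\sum_jw_j},\qquad w_j=\prod_{i\ne j}\frac{e_i}{\tau_i-\tau_j}. \tag{4.8}$$

To estimate the error, let $\Phi(t)=(t-\rho)/E(t)$. By (4.6), this function is holomorphic and moderate within distance $1/(200S)$ of $[-1,1]$. On $[-1,1]$ it is positive and has a moderate reciprocal.

Let $\tau_k$ be a node nearest to $\rho$, and put

$$\tilde\rho=\tau_k-e_k\Phi(\tau_k),\qquad\Phi_k=\Phi(\tau_k).$$

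Then $|\tilde\rho-\rho|\le\kappa\delta$. The other nodes are at distance at least $\nu^{-2}/C$ from $\rho$. So for $j\neq k$ the number $\Phi_j=(\tau_j-\tilde\rho)/e_j$ is within $\kappa\delta$ of $\Phi(\tau_j)$.

Now $e_j=(\tau_j-\tilde\rho)/\Phi_j$ for every $j$. Hence $w_j=\Phi_jL_j(\tilde\rho)/\prod_i\Phi_i$, and

$$\hat\rho=\frac{\sum_j\tau_j\Phi_jL_j(\tilde\rho)}{\sum_j\Phi_jL_j(\tilde\rho)}=\frac{\tilde\rho\,\Phi(\tilde\rho)+O(\kappa\delta)}{\Phi(\tilde\rho)+O(\kappa\delta)}=\rho+O(\kappa\delta).$$

In particular, the denominator in (4.8) does not vanish.

Substituting $\hat\rho$ and the interpolants into (4.7) gives a table for $J$ with error $\kappa\delta$. Its entries are fixed rational functions, of degree $\nu^{O(1)}$, of $x$ and the $4\nu$ old entries. Their degrees in $x$ therefore grow by at most a factor $\nu^{O(1)}$.

By halving, we obtain the table for $J=\{1,\dots,k\}$ in at most $\lceil\log m\rceil$ rounds. One more application of (4.8), now to $E(t)=I_J(S_Jt)-u_1^*(x)$, followed by interpolation of $O_J$, gives $y_k$. The final error is $\kappa^{O(\log m)}\delta_0$.

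Take $\nu$ to be a large power of $m$. Then all the smallness assumptions hold, and the output of the chain is reproduced within $1/8$. The resulting rational function has degree $\nu^{O(\log m)}=m^{O(\log m)}$. □

*Proof of Theorem 8.* We count oscillations, as in Telgarsky, 2016. The function $\lambda(t+1)-\lambda(t-1)$ is even and decreases on $[0,1]$. An affine image $G$ of it satisfies $G(0)=1$ and $G(\pm1)=-1$.

The $k$-th iterate of $G$ is a perceptron with $n=2k$ units and bounded weights. It takes the values $\pm1$ alternately at $2^k+1$ points of $[-1,1]$. A real rational function at distance less than $1$ from it thus has degree at least $2^k$.

For monotone tame $\sigma$, Theorem 13 gives $m^{O(\log m)}\ge2^k$, which is the first claim. In a continued fraction chain, $y_j$ has degree at most $j$. With $m$ units, the real part of the output has degree $O(m^2)$, which gives the second claim. □

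Theorem 10 has two further consequences. The second shows that chains can also be far more economical than perceptrons with few layers.

**Corollary 14** *Let $\sigma$ be admissible.*

1. *A Boolean circuit with $s\ge2$ gates of fan-in two is approximated within $1/4$ on $\{0,1\}^d$ by a $\sigma$-chain of size $2^{O(\sqrt{s\log s})}$.*
2. *For every $k\ge1$ there is a one-input $\sigma$-chain of size $2^{O(k)}$ such that every perceptron of size $Q$ with $L$ layers that is within $1/4$ of it on $[-1,1]$ satisfies $L\log Q=\Omega(k^2)$.*

*Proof.* For the first claim, cut the circuit into blocks of $b\ge2$ consecutive gates. Pack the at most $2b$ bits entering a block into one integer. By interpolation, each gate of the block is a polynomial in this integer, of degree less than $4^b$ and with coefficients bounded by $2^{4^b}$. We obtain an expression of height $O((s/b+1)\log b)$ and order $4^b$. Take $b=\lceil\sqrt{s\log s}\,\rceil$.

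For the second claim, compose $k$ Chebyshev polynomials of degree $2^k$. This is an expression of height $k$ and order $O(2^k)$, and it alternates $2^{k^2}$ times between $\pm1$. Theorem 10 gives a chain within $1/4$ of it. Since $\lambda$ is tame, replacing each unit of the perceptron by a rational function of degree $Q^{O(1)}$ changes its output by at most $1/4$ (cf. Telgarsky, 2017). The result has degree $Q^{O(L)}$ and at least $2^{k^2}$ zeros. □

## 5 Learning possibilities

Property (4.3) suits incremental construction, because a word adds its function to whatever bounded value the chain already carries. A correction can be appended while the existing units stay frozen.

For example, the incremental scheme of Barron, 1993 passes from $f$ to $\alpha f+\beta\lambda(w\cdot x+b)$. Suppose that $f$ is computed by a $\sigma$-chain read at the last unit, with $\sigma$ admissible, and that $f$ and the new parameters are bounded by $W$. The new term is within $\varepsilon$ of an expression of height one and order $(d+W+\log(1/\varepsilon))^{O(1)}$. One step of the scheme therefore costs polynomially many new units, however long the chain already is.

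These are statements about representation. They do not show that gradient descent finds the weights, which must be set with high precision.

## 6 Discussion

For the simulation of logistic perceptrons, Theorems 7 and 8 describe the balance between the unit and the number of units. The Möbius functions are the only analytic activations for which the exponent must be linear in $n$. Any nonzero Schwarzian derivative lowers it to $n^{1/2+o(1)}$ when weights and dimension are polynomial. Monotone tame activations cannot lower it further.

Several gaps remain. The two exponents differ by a power of $\log n$. The lower bound for logistic chains counts the logarithm of the largest weight, and we do not prove it for the number of units alone. For general cascade networks our exponent lies between $n^{1/2}$ and $n^{2/3}$, up to logarithms, because such networks have no narrow layers at which to cut.
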